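\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cN}{\mathcal{N}}

\title{Sampling Noise Selects Stable Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When predictions are self-fulfilling, retraining can have many fixed points, most of them wrong. The stable signal principle holds that retraining nonetheless finds the model-independent part of the outcome, such as item quality. It was proved for affine feedback. Under the discontinuous feedback of a displayed ranking, it fails at the population level: retraining can keep the reverse of the quality order forever, whatever the ridge penalty or normalization.

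We prove that finite samples restore the principle. Let the mean outcome of each of $n$ items be any bounded, time-varying function that is monotone in the item's score and display position. Suppose consecutive items differ by $\gamma$ when treated equally. Then plain retraining on $O(\gamma^{-2}\log(n/\varepsilon))$ fresh samples per item displays the exact quality order with long-run probability at least $1-\varepsilon$, from every initialization. This batch size does not depend on the strength or shape of the feedback, and it is necessary even without feedback. Strong feedback does cost time, and we bound that cost for position bias. The proof shows that symmetry between items makes success a global event in the sense of hypercontractivity, which gives a sharp threshold that is independent of the time horizon. We also treat stochastic gradient retraining and greedy decoding in language model feedback loops.
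\end{abstract}

\section{Introduction}

A platform scores its items, displays them in order, and fits new scores to the clicks it observes. Items near the top get more clicks because they are near the top. A lender's favorable score earns a borrower better terms and so makes repayment more likely. In such systems a model can be confirmed by its own effects. Reaching a fixed point is then no achievement. The question is which fixed point retraining picks.

\citet{hardt2026} proposed an answer, the \emph{stable signal principle}: if outcomes have a component that the model cannot move, retraining aligns with it, even when the model's influence is much larger. He proves this for regularized or normalized retraining when the optimal prediction is affine in the deployed scores. He closes by predicting that a platform whose clicks are nine parts display ranking and one part quality will eventually rank by quality.

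That prediction lies outside the affine theory, since a ranking is a discontinuous function of the scores. For population retraining it is false. Once a step up in position is worth more than a step up in quality, the reversed order reproduces itself. Shrinking or normalizing the scores leaves the ranking unchanged.

We show that the prediction is true for retraining on finite samples, and for a much larger class of feedback. Sampling noise occasionally dislodges any fixed point. What needs proof is that the process then spends almost all of its time in the right order, although there may be $n!$ stable orders and the feedback has no prescribed form.

\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, covers every bounded feedback that is monotone in an item's own score and position. It may be discontinuous, item-specific, time-varying, and arbitrarily strong. With quality gap $\gamma$ and noise level $\sigma$, a batch of $O(\sigma^2\gamma^{-2}\log(n/\varepsilon))$ samples per item gives long-run error at most $\varepsilon$. The learner needs no regularization, exploration, or model of the feedback. The batch size is optimal up to a constant factor.

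\item The proof combines an order-preserving coupling, a symmetry argument, and a sharp threshold for Gaussian measure. It uses neither reversibility nor a formula for a stationary distribution.

\item For position bias of at most $\Delta$ per position, $O(n^3)\cdot(n/\varepsilon)^{O(\Delta^2/\gamma^2)}$ rounds suffice. Exponential dependence on $\Delta/\gamma$ is unavoidable for memoryless rules. Batches of size $c\log t$ drive the error to zero for small $c$ and can lock in a wrong order for large $c$.

\item The principle extends to stochastic gradient retraining with a constant stepsize, and to a next-token model retrained on its own greedy output.
\end{itemize}

\subsection{Related work}

The classical results on performative prediction assume that feedback is weak enough to give a unique stable point \citep{perdomo2020,mendler2020}. Beyond that regime, finding a stable point is PPAD-hard \citep{anagnostides2026}. Stable mixtures of models can be found under arbitrary feedback \citep{farina2026a,farina2026b}, but stability does not distinguish a right ranking from a self-confirming wrong one. \citet{dong2021} study regions of attraction when there are several stable points. The closest work is \citet{hardt2026}. We replace his affine structure by monotonicity. His results allow two things that ours do not, namely unbounded linear feedback and arbitrary changes in how often each item is sampled.

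Lock-in under increasing returns is a classical theme \citep{arthur1989}. For rankings based on accumulated counts, \citet{analytis2023} characterize the orders that can persist forever, and these include wrong ones. \citet{maldonado2015} obtain a unique limit when a popularity signal is sublinear. For two options, \citet{burghardt2020} find the threshold for lock-in and compute the stationary accuracy of ranking by the latest vote. \citet{ichiba2011} find explicit stationary laws for certain Brownian particles whose drift is a sum of a name term and a rank term.

The idea that noise selects among equilibria comes from the theory of stochastic stability \citep{kandori1993,young1993}, and logarithmic schedules come from simulated annealing \citep{hajek1988}. Those theories fix the system and let the noise vanish. Our bound holds at a fixed noise level, uniformly over the feedback.

Splitting a permutation into two classes is a standard device for biased shuffles \citep{benjamini2005}, and order-preserving couplings are known for ranked particles \citep{sarantsev2013}. Our threshold argument rests on global hypercontractivity, introduced by \citet{keevash2019} to prove sharp thresholds, and on the level-$d$ inequality of \citet{keller2023}.

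\section{Preliminaries}

There are $n\ge2$ items. A \emph{deployment} $\omega=(f,\pi)$ consists of scores $f\in\R^n$ and a ranking $\pi$ that lists the items by nonincreasing score. Item $i$ has position $\pi(i)\in[n]$, and position $1$ is the top. We write $\Phi$ for the standard normal distribution function and $\one$ for the all-ones vector.

\paragraph{Distribution map.}
In round $t$, item $i$ has mean outcome $\mu_{t,i}(x,k)$ if it is deployed with score $x$ in position $k$. These response functions are fixed in advance and unknown to the learner.

\begin{definition}
The feedback is \emph{self-fulfilling} if every $\mu_{t,i}(x,k)$ is nondecreasing in $x$ and nonincreasing in $k$. There is a \emph{stable signal with gap $\gamma>0$ at cut $r\in[n-1]$} if
\[
\mu_{t,i}(x,k)\ge\mu_{t,j}(x,k)+\gamma\qquad\text{for all }i\le r<j\text{ and all }t,x,k\,.
\]
\end{definition}

The gap compares items only at equal score and position. If it holds at every cut, the quality order is $\pi=\id$. The definition covers $\alpha f^*(i)+G_t(x,k)$ for any monotone $G_t$, as well as products of quality and a positive attention weight.

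\paragraph{Repeated risk minimization.}
After deploying $(f_t,\pi_t)$, the learner collects a fresh batch and fits it by least squares. Thus $f_{t+1}(i)$ is the empirical mean for item $i$. The ranking $\pi_{t+1}$ sorts $f_{t+1}$ and leaves tied items in their previous order. Given the past, the new scores are independent. With $\mu=\mu_{t,i}(f_t(i),\pi_t(i))$ and batch size $m$, they follow one of three models.
\begin{itemize}
\item \emph{Gaussian:} $f_{t+1}(i)\sim N(\mu,\sigma^2/m)$, and the responses are uniformly bounded.
\item \emph{Clicks:} $mf_{t+1}(i)\sim\mathrm{Bin}(m,\mu)$, and the responses lie in $[p_0,1-p_0]$.
\item \emph{Counts:} $mf_{t+1}(i)\sim\mathrm{Poisson}(m\mu)$, and the responses lie in $[p_0,1]$.
\end{itemize}
In the last two models, $p_0>0$ is arbitrary, $m\ge2$, and we set $\sigma^2=2$. \emph{Population retraining} sets $f_{t+1}(i)=\mu$. For time-invariant responses, its fixed points are the \emph{performatively stable} deployments.

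All three models can be driven by Gaussian noise, in such a way that a higher mean is at least as good as a lucky draw.

\begin{claim}[Gaussian representation]\label{claim:rep}
In each model there is a function $Q(\mu,z)$, nondecreasing in both arguments, such that $Q(\mu,Z)$ has the law of the new score for $Z\sim N(0,1)$, and
\begin{equation}\label{eq:shift}
Q(\mu+\delta,z)\ge Q\bigl(\mu,z+\delta\sqrt m/\sigma\bigr)
\end{equation}
whenever $\delta\ge0$ and both means are in the permitted range.
\end{claim}

\begin{proof}
In the Gaussian model take $Q=\mu+\sigma z/\sqrt m$. Otherwise, let $Y$ be the count and put
\[
\psi_j(\mu)=\Phi^{-1}\bigl(\Pr\nolimits_\mu\{Y\ge j\}\bigr),\qquad Q(\mu,z)=\tfrac1m\,\#\{j\ge1:z+\psi_j(\mu)\ge0\}\,,
\]
with $j\le m$ for clicks. This has the right law. It remains to show that each $\psi_j$ increases at rate at least $\sqrt{m/2}$.

We use the contraction theorem of \citet{caffarelli2000} in dimension one. If $X$ has density $e^{-V}$ on an interval and $V''\ge c>0$, then $x\mapsto\Phi^{-1}(\Pr\{X\le x\})$ increases at rate at least $\sqrt c$ there. For clicks, $\Pr_\mu\{Y\ge j\}=\Pr\{X\le\mu\}$, where $X$ has density proportional to $x^{j-1}(1-x)^{m-j}$. Here $V''\ge m-1\ge m/2$. For counts, $\Pr_\mu\{Y\ge j\}=\Pr\{X\le\sqrt{m\mu}\}$, where $X>0$ has density proportional to $x^{2j-1}e^{-x^2}$. Here $V''\ge2$, and $\sqrt{m\mu}$ increases at rate at least $\sqrt m/2$ on $(0,1]$.
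\end{proof}

We also use the Gaussian isoperimetric inequality \citep{borell1975}: if a Borel set in $\R^N$ has standard Gaussian measure at least $\Phi(s)$, then the points within Euclidean distance $u$ of some point of the set have measure at least $\Phi(s+u)$.

\section{Population retraining can miss the stable signal}

A stable signal guarantees a correctly ordered fixed point, with no need for continuity.

\begin{proposition}[Existence]
Suppose the feedback is time-invariant and self-fulfilling, with gap $\gamma$ at every cut. Then some performatively stable deployment has $\pi=\id$.
\end{proposition}

\begin{proof}
Let $I$ be a compact interval containing all response values. By monotonicity, $x_i=\sup\{x\in I:\mu_i(x,i)\ge x\}$ is a fixed point of $\mu_i(\cdot,i)$. We have $\mu_i(x_{i+1},i)\ge\mu_{i+1}(x_{i+1},i+1)+\gamma>x_{i+1}$, so $x_i\ge x_{i+1}$. Hence $(x,\id)$ is a deployment, and it is stable.
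\end{proof}

Population retraining need not find this point.

\begin{example}[Position bias]
Let
\begin{equation}\label{eq:linear}
\mu_i(x,k)=c_0-\gamma i-\Delta k\,.
\end{equation}
The platform of the introduction has $\Delta=9\gamma$. In the reversed order, the mean drops by $\Delta-\gamma$ from each position to the next. So the reversed order is stable whenever $\Delta>\gamma$. If $\Delta>(n-1)\gamma$, all $n!$ orders are stable. The ridge penalty and the normalization of \citet{hardt2026} multiply all scores by a common positive number and have no effect on the ranking.
\end{example}

\begin{example}[Thresholds]
Let $\mu_i(x,k)=q_i+\beta\cdot1\{x\ge c_0\}$ with $q_i<c_0\le q_i+\beta$. Any set of items can remain above the threshold forever, so there are $2^n$ stable score vectors.
\end{example}

\section{Finite-sample retraining finds the stable signal}\label{sec:main}

Let $\err_r(T)$ be the probability that the top $r$ items of $\pi_T$ are not exactly the set $[r]$. We measure the signal against the noise by
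\[
\kappa=\frac{\gamma\sqrt m}{2\sigma}\,.
\]

\begin{theorem}[Stable signal principle for self-fulfilling feedback]\label{thm:main}
Suppose the feedback is self-fulfilling and there is a stable signal with gap $\gamma$ at cut $r$. If $\kappa>6\sqrt{\log(32n)}$, then from every initial deployment,
\[
\limsup_{T\to\infty}\,\err_r(T)\le\Phi\Bigl(6\sqrt{\log(32n)}-\kappa\Bigr)\,.
\]
In particular, if the gap holds at every cut, $\varepsilon\in(0,1)$, and
\[
m\ge\frac{220\,\sigma^2}{\gamma^2}\log\frac{32n}{\varepsilon}\,,
\]
then $\liminf_{T\to\infty}\Pr\{\pi_T=\id\}\ge1-\varepsilon$.
\end{theorem}

\paragraph{The batch size is optimal.}
Take the Gaussian model and \eqref{eq:linear} with $\Delta=0$, so that there is no feedback. Then $\lfloor n/2\rfloor$ disjoint adjacent pairs are inverted independently, each with probability $\Phi(-\sqrt2\kappa)$. An error of at most $\varepsilon\le1/10$ forces $\Phi(-\sqrt2\kappa)\le2\varepsilon/\lfloor n/2\rfloor$, and hence $m=\Omega(\sigma^2\gamma^{-2}\log(n/\varepsilon))$.

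\paragraph{The role of noise.}
The limits of many samples and many rounds do not commute. If $m\to\infty$ first, the initial order can survive forever. If $T\to\infty$ first, only the quality order survives.

\medskip
The proof compares retraining with a process that has no signal and therefore succeeds with probability about $1/\binom nr$. We show that the signal is worth a shift of $\kappa$ in every noise variable of that process. We then show that no small set of noise variables has much control over success, and that such events become likely after a shift of order $\sqrt{\log n}$.

\subsection{A stable signal acts as a shift of the noise}

Fix the cut $r$. Call items $1,\dots,r$ \emph{good} and the others \emph{bad}. A deployment is \emph{correct} if the good items hold the top $r$ positions. Define
\[
\bar\mu_t=\max_{j>r}\mu_{t,j}+\gamma/2\,.
\]
This response is self-fulfilling. Good items have $\mu_{t,i}\ge\bar\mu_t+\gamma/2$, and bad items have $\mu_{t,i}\le\bar\mu_t-\gamma/2$. The \emph{neutral process} is retraining when all items have response $\bar\mu_t$.

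Helping one good item can hurt another, so we do not compare processes item by item. In a given deployment, let \emph{lane} $a\le r$ hold the $a$-th highest good item, and let lane $r+b$ hold the $b$-th highest bad item. Set $e_a=1$ for $a\le r$ and $e_a=-1$ otherwise. Write $x_a$ and $k_a$ for the score and position in lane $a$. For $\delta\ge0$, write $\omega\succeq_\delta\omega'$ if
\[
e_a(x_a-x'_a)\ge\delta\qquad\text{and}\qquad e_a(k_a-k'_a)\le0\qquad\text{for all }a\,.
\]
We omit the subscript when $\delta=0$. If $\omega\succeq\omega'$ and $\omega'$ is correct, then so is $\omega$.

\begin{claim}[Sorting preserves the order]\label{claim:sort}
Suppose two deployments satisfy $e_a(k_a-k'_a)\le0$ for all $a$. Give the items in lane $a$ new scores $y_a$ and $y'_a$ with $e_a(y_a-y'_a)\ge\delta\ge0$. After sorting, the new deployments satisfy $\succeq_\delta$.
\end{claim}

\begin{proof}
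Order statistics are monotone and commute with adding a constant. Applying this within each class gives the condition on scores.

Items are sorted by the keys $(y_a,-k_a)$ in lexicographic order. Each good key is at least its primed counterpart, and each bad key is at most its primed counterpart. The same then holds for the $a$-th largest key of each class. So if the $b$-th bad item precedes the $a$-th good item in the first new deployment, it also does in the second. The position of the $a$-th good item is $a$ plus the number of bad items before it, and symmetrically for bad items. This gives the condition on positions.
\end{proof}

A process is \emph{driven by} $z\in\R^{T\times n}$ if, in round $t<T$, the item in lane $a$ gets the new score $Q(\mu,e_az_{t,a})$, where $\mu$ is its current mean. Lanes are determined by the past. A standard Gaussian array $Z$ therefore produces the right law.

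\begin{claim}[Comparison]\label{claim:compare}
Start two processes from $\omega_0\succeq\omega'_0$, and let the second be neutral. Then $\omega_T\succeq\omega'_T$ in each of the following cases.
\begin{enumerate}
\item The first is also neutral, and they are driven by $z$ and $z'$ with $z\ge z'$ coordinatewise.
\item The first is the actual process, and they are driven by $z$ and $z'=z+\kappa\one$.
\end{enumerate}
\end{claim}

\begin{proof}
Suppose $\omega_t\succeq\omega'_t$. Put $\nu=\bar\mu_t(x_a,k_a)$ and $\nu'=\bar\mu_t(x'_a,k'_a)$, so that $e_a(\nu-\nu')\ge0$. In the first case, monotonicity of $Q$ gives $e_a(y_a-y'_a)\ge0$. In the second case, \eqref{eq:shift} gives
\begin{align*}
y_a&\ge Q(\nu+\gamma/2,z_{t,a})\ge Q(\nu,z_{t,a}+\kappa)\ge y'_a&&\text{for }a\le r\,,\\
y_a&\le Q(\nu-\gamma/2,-z_{t,a})\le Q(\nu,-z_{t,a}-\kappa)\le y'_a&&\text{for }a>r\,.
\end{align*}
Claim~\ref{claim:sort} completes the induction.
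\end{proof}

For a set $U$ of $r$ positions, let $\omega^U$ have the same score in each position as the initial deployment $\omega_0$, with the good items placed in $U$. Let $\omega^-$ be the case where $U$ is the bottom $r$ positions. Then $\omega^U\succeq\omega^-$ for all $U$, and $\omega_0\succeq\omega^-$. Define
\[
A_T=\{z\in\R^{T\times n}:\text{the neutral process from $\omega^-$ driven by $z$ is correct at time $T$}\}\,.
\]
By Claim~\ref{claim:compare}, $A_T$ is an increasing set and
\begin{equation}\label{eq:reduction}
\err_r(T)\le\Pr\{Z+\kappa\one\notin A_T\}\,.
\end{equation}

\subsection{Symmetry limits the effect of a few draws}

Let $L=\binom nr$ and $\theta_T=L\Pr\{Z\in A_T\}$.

\begin{proposition}[Success is a global event]\label{prop:global}
For every set $S$ of coordinates of $Z$ and every Borel set $B\subseteq\R^S$, the set $A=A_T$ satisfies
\begin{equation}\label{eq:global}
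L\Pr\{Z\in A,\ Z_S\in B\}\le n^{|S|}\Pr\{Z_S\in B\}\,.
\end{equation}
Moreover, $\theta_T\to1$ as $T\to\infty$.
\end{proposition}

\begin{proof}
We construct the neutral process in a second way. Start from $\omega^U$ with $U$ uniformly random. Let $W$ be an independent standard Gaussian array, and in round $t$ give the noise $W_{t,k}$ to the item in \emph{position} $k$. All items have the same response, and ties are broken by position. Hence the score in each position, and the permutation $\tau_t$ that sends old positions to new ones, are functions of $W$ alone. At time $T$ the good items occupy $\tau_{T-1}\circ\dots\circ\tau_0(U)$, which is uniform given $W$. The event $C$ that the deployment at time $T$ is correct therefore has probability $1/L$ and is independent of $W$.

Now put $Z_{t,a}=e_aW_{t,k_a(t)}$, where $k_a(t)$ is the position of lane $a$ at time $t$. Each row of $Z$ is a signed permutation of a row of $W$, chosen using only $U$ and earlier rows. So $Z$ is standard Gaussian, and it drives the process. Since $\omega^U\succeq\omega^-$, the event $Z\in A_T$ implies $C$.

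If $Z_S\in B$, then $(e_aW_{t,\phi(t,a)})_{(t,a)\in S}\in B$ for some map $\phi:S\to[n]$ that is injective within each round. There are at most $n^{|S|}$ such maps. For a fixed map, this event has probability $\Pr\{Z_S\in B\}$ and is independent of $C$. A union bound gives \eqref{eq:global}.

For the last statement we check Doeblin's condition. In the Gaussian model the means are bounded. The law of the next score vector is thus at least a fixed positive multiple of $N(0,\frac{\sigma^2}{2m}I)$, and ties have probability zero. In the other models, consider $n$ consecutive rounds. With probability bounded away from zero, for every $j$, item $j$ has count one in the $j$-th round and all others have count zero. This event determines the deployment at the end of those rounds. In all cases the bounds are uniform in time and in the current deployment. So the laws of the neutral process from any two starts merge in total variation, and $\Pr\{Z\in A_T\}\to1/L$.
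\end{proof}

\subsection{Global events have a sharp threshold}

Isoperimetry alone makes an increasing set of measure $1/L$ likely after a shift of order $\sqrt{\log L}$, which can be as large as $\sqrt n$. A half-space $\{z_1\ge s\}$ shows that this cannot be improved in general. Condition \eqref{eq:global} rules out such sets.

We recall the Efron--Stein decomposition. Let $\Omega^N$ carry a product measure, where $\Omega$ is countable and all its points have positive mass. Let $E_i$ average over coordinate $i$, and put $D_i=I-E_i$ and $D_S=\prod_{i\in S}D_i$. The functions $h^{=S}=D_S\prod_{i\notin S}E_i\,h$ are orthogonal and sum to $h$, and $D_Sh=\sum_{S'\supseteq S}h^{=S'}$. Write $h^{=d}=\sum_{|S|=d}h^{=S}$.

The next proposition is a crude form of the level-$d$ inequality of \citet{keller2023}. We give a short proof along their lines, since we need it for all $d$.

\begin{proposition}[Level-$d$ inequality]\label{prop:level}
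Let $q\ge2$ be an even integer, $K\ge q$, and $b>0$. Suppose $h:\Omega^N\to\R$ satisfies $|h|\le be^q$ and $\E[\,|h|\mid x_S]\le bK^{|S|}$ for all $S\subseteq[N]$ and all $x_S$. Then $\|h^{=d}\|_2\le b(6K)^d$ for all $d\ge0$.
\end{proposition}

\begin{proof}
Let $\cN=\prod_i(E_i+D_i/q)$. We first show that every bounded function $g$ with values in a real Hilbert space $H$ satisfies
\begin{equation}\label{eq:moment}
\|\cN g\|_q^q\le\sum_{S\subseteq[N]}\E_{x_S}\|D_Sg(x_S,\cdot)\|_2^q\,.
\end{equation}
For $N=1$, write $g=v+X$ with $v=\E g$. Expand $\|v+sX\|^q$ as a polynomial in $s$. The linear term has mean zero. For $j\ge2$, the coefficient of $s^j$ is at most
\[
\tbinom qj\|v\|^{q-j}\|X\|^j\le\tbinom qj\bigl(\|v\|^{q-2}\|X\|^2+\|X\|^q\bigr)\,.
\]
Since $\sum_{j\ge2}\binom qjq^{-j}\le e-2<1$,
\[
\E\|v+X/q\|^q\le\|v\|^q+\|v\|^{q-2}\E\|X\|^2+\E\|X\|^q\le\bigl(\E\|g\|^2\bigr)^{q/2}+\E\|X\|^q\,,
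\]
which is \eqref{eq:moment}. For $N>1$, apply this in the last coordinate, with the others fixed. Bound the first resulting term by induction, viewing $g$ as a function of $N-1$ variables with values in $L^2(\Omega;H)$. This gives the sets with $N\notin S$. Bound the second by induction, applied to $D_Ng(\cdot,x_N)$ for each $x_N$. This gives the sets with $N\in S$.

We now induct on $d$, for all $N$ and $b$ at once. The case $d=0$ is the hypothesis with $S=\emptyset$. Let $d\ge1$, $g=h^{=d}$, and $G=\|g\|_2$. Suppose $G>b(6K)^d$.

For $1\le|S|\le d$, the function $h'=D_Sh(x_S,\cdot)$ is a signed sum of $2^{|S|}$ partial averages of $h$. It satisfies the hypotheses with $b(2K)^{|S|}$ in place of $b$. Also $D_Sg(x_S,\cdot)=(h')^{=d-|S|}$. By induction,
\[
\|D_Sg(x_S,\cdot)\|_2\le b(2K)^{|S|}(6K)^{d-|S|}\le G\,.
\]
The left side equals $G$ for $S=\emptyset$ and vanishes for $|S|>d$. Since $\cN g=q^{-d}g$, inequality \eqref{eq:moment} gives
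\[
q^{-dq}\|g\|_q^q\le G^{q-2}\sum_S\|D_Sg\|_2^2=2^dG^q\,.
\]
Thus $\|g\|_q\le(2q)^dG$. By H\"older's inequality,
\[
G^2=\langle h,g\rangle\le\|h\|_1^{1-1/q}\|h\|_\infty^{1/q}\|g\|_q\le eb(2q)^dG\le b(6K)^dG\,,
\]
a contradiction.
\end{proof}

To apply this, we need a way to rerandomize a Gaussian variable almost completely while never moving it far. The bound on the move must hold surely, because the number of coordinates grows with $T$.

\begin{theorem}[Sharp threshold in every dimension]\label{thm:threshold}
Let $n\ge2$ be an integer and $1\le L\le e^{n-1}$. Let $A\subseteq\R^N$ be an increasing Borel set that satisfies \eqref{eq:global} for all $S$ and $B$, with $\theta=L\Pr\{Z\in A\}>0$. Put $\kappa_0=6\sqrt{\log(32n/\theta)}$. Then, for every $\kappa\ge\kappa_0$,
\[
\Pr\{Z+\kappa\one\notin A\}\le\Phi(\kappa_0-\kappa)\,.
\]
\end{theorem}

\begin{proof}
Taking $S=\emptyset$ shows that $\theta\le1$. Let $\zeta=(\theta/(32n))^2$ and $w=\sqrt{2\log(1/\zeta)}$, so that $\kappa_0=3w$.

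\emph{Discretization.} Define a distribution on $\Z$ by $p(j)=\frac{1-\zeta}{1+\zeta}\zeta^{|j|}$. Partition $\R$ into consecutive intervals $I_j$ of Gaussian measure $p(j)$. Their endpoints are $\pm s_j$ for $j\ge1$, where $\Phi(-s_j)=\zeta^j/(1+\zeta)$. For $s\ge0$ we have $\Phi(-s-w)\le e^{-w^2/2}\Phi(-s)=\zeta\Phi(-s)$. Hence $s_1\le w$ and $s_{j+1}-s_j\le w$. Two points in equal or adjacent intervals are therefore at most $3w$ apart.

\emph{A local chain that mixes in one step.} Let $R$ be the following Markov kernel on $\Z$. From $j\ne0$, move one step away from zero with probability $\zeta/(1+\zeta)$, and otherwise one step toward zero. From zero, move to each of $\pm1$ with probability $\zeta/(1+\zeta)$, and stay with the remaining probability $p(0)$. This kernel is reversible for $p$, and
\[
p(j)R(j,j+1)=\frac{\sqrt\zeta}{1+\zeta}\sqrt{p(j)p(j+1)}\,.
\]
So the off-diagonal terms contribute at most $2\sqrt\zeta\|u\|_2^2$ to $|\langle u,Ru\rangle|$. If $u$ has mean zero, the one diagonal term is
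\[
p(0)^2u(0)^2=\Bigl(\sum_{j\ne0}p(j)u(j)\Bigr)^2\le(1-p(0))\|u\|_2^2\le2\zeta\|u\|_2^2\,.
\]
Since $R$ is self-adjoint, its norm on mean-zero functions is at most $2\sqrt\zeta+2\zeta\le3\sqrt\zeta$. The product kernel $R^{\otimes N}$ preserves each Efron--Stein subspace and has norm at most $(3\sqrt\zeta)^d$ at level $d$.

\emph{Most cells are next to $A$.} Let $J\in\Z^N$ list the intervals containing the coordinates of $Z$, and set $h(j)=L\Pr\{Z\in A\mid J=j\}$. Then $\E h=\theta$. By \eqref{eq:global}, Proposition~\ref{prop:level} applies with $b=1$, $K=n$, and $q=2\lfloor n/2\rfloor\ge n-1$. Therefore,
\[
\|R^{\otimes N}h-\theta\|_2^2\le\sum_{d\ge1}(324\,n^2\zeta)^d\le\sum_{d\ge1}(\theta^2/3)^d\le\theta^2/2\,.
\]
By Chebyshev's inequality, $R^{\otimes N}h(J)>0$ with probability at least $1/2$. On this event, $A$ meets a cell whose index differs from $J$ by at most one in each coordinate. So $A$ contains a point $z'$ with $\|Z-z'\|_\infty\le3w$. As $A$ is increasing, $Z+\kappa_0\one\in A$.

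\emph{Amplification.} The set $A-\kappa_0\one$ thus has measure at least $1/2$. If $z$ is within Euclidean distance $\kappa-\kappa_0$ of one of its points, then $z+\kappa\one\in A$. Isoperimetry finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $L\le2^{n-1}$. Combining \eqref{eq:reduction}, Proposition~\ref{prop:global}, and Theorem~\ref{thm:threshold} gives
\begin{equation}\label{eq:finite}
\err_r(T)\le\Phi\Bigl(6\sqrt{\log(32n/\theta_T)}-\kappa\Bigr)
\end{equation}
whenever the argument of $\Phi$ is nonpositive. Since $\theta_T\to1$, the first statement follows. The stated batch size gives $\kappa\ge(6+\sqrt2)\sqrt{\log(32n/\varepsilon)}$. Each cut then has limiting error at most $\varepsilon/n$, because $\Phi(-s)\le e^{-s^2/2}$ for $s\ge0$. A union bound over the cuts completes the proof.
\end{proof}

\begin{remark}[Monotonicity cannot be dropped]
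Take two items in the Gaussian model, with $\mu_1=\gamma+G(x)$ and $\mu_2=G(x)$. Let $G(x)=2\gamma$ if $x$ is within $\gamma/2$ of $\{0,2\gamma\}$, and $G(x)=0$ otherwise. The gap condition holds. The mean of item $1$ always lies in $\{\gamma,3\gamma\}$, and that of item $2$ in $\{0,2\gamma\}$. After any round with both sampling errors below $\gamma/2$, the next means are $\gamma$ and $2\gamma$. So the worse item leads with probability at least $1-8\Phi(-\kappa)$ at every time $T\ge2$.
\end{remark}

\section{Strong feedback costs time}

The strength of the feedback enters \eqref{eq:finite} only through $\theta_T$, which measures how far the neutral process has forgotten its start. We now bound it for position bias. Throughout this section, the model is Gaussian, the responses do not depend on the score, and
\[
0\le\mu_{t,i}(k)-\mu_{t,i}(k+1)\le\Delta\,.
\]
We allow the batch size $m_t$ to vary. The proof of \eqref{eq:finite} is unchanged if $\kappa$ is computed from $\min_{t<T}m_t$.

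\begin{proposition}[Number of rounds]\label{prop:time}
Assume gap $\gamma$ at cut $r$, and let $\lambda_t=\Phi(-\Delta\sqrt{m_t/2}/\sigma)$. If $\sum_{t<T}\lambda_t\ge4n^3$ and $\kappa\ge6\sqrt{\log(64n)}$, then from every initial deployment,
\[
\err_r(T)\le\Phi\Bigl(6\sqrt{\log(64n)}-\kappa\Bigr)\,.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:finite}, it suffices to show $\theta_T\ge1/2$. The permutations $\tau_t$ of the neutral process are now independent. The matrix $M_t(k,l)=\Pr\{\tau_t(k)=l\}$ is doubly stochastic. It maps nonincreasing vectors to nonincreasing vectors, by the coupling of Claim~\ref{claim:compare} with a single marked item in place of the good class.

Fix $t$ and $l<n$, and let $X=\tau_t^{-1}([l])$. The item in position $l+1$ overtakes the one in position $l$ with probability at least $\lambda_t$, and in that case $X\ne[l]$. Any other fixed value of $X$ requires a particular item to overtake one with at least the same mean, which has probability at most $1/2\le1-\lambda_t$. So an independent copy $X'$ differs from $X$ with probability at least $\lambda_t$, and
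\[
\sum_k\operatorname{Var}\bigl(1\{\tau_t(k)\le l\}\bigr)=\tfrac12\,\E|X\triangle X'|\ge\lambda_t\,.
\]
Let $v\in\R^n$ be nonincreasing with sum zero, and put $c_l=v(l)-v(l+1)\ge0$. Indicators of nested events have nonnegative covariance. In the Euclidean norm, this gives
\[
\|v\|^2-\|M_tv\|^2=\sum_k\operatorname{Var}\bigl(v(\tau_t(k))\bigr)\ge\lambda_t\sum_lc_l^2\ge\frac{\lambda_t}{n^2}\|v\|^2\,,
\]
where the last step uses $|v(k)|\le\sum_lc_l$. Take $v(k)=(n+1)/2-k$ and $v_T=M_0\cdots M_{T-1}v$. Then $\|v_T\|_1\le n^2\exp(-\sum_t\lambda_t/(2n^2))\le n^2e^{-2n}$.

Drive the neutral processes from $\omega^U$ and $\omega^-$ by the same $Z$. At time $T$, sum $v$ over the positions of the good items in each process and take the difference. This is a nonnegative integer with mean at most $\|v_T\|_1$. It is positive if only the first process is correct. Averaging over $U$ gives $\Pr\{Z\in A_T\}\ge1/L-n^2e^{-2n}$. Hence $\theta_T\ge1-2^{n-1}n^2e^{-2n}\ge1/2$.
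\end{proof}

With a gap at every cut and a suitable $m=\Theta(\sigma^2\gamma^{-2}\log(n/\varepsilon))$, the order is therefore right with probability $1-\varepsilon$ at each time after
\[
O(n^3)\cdot(n/\varepsilon)^{O(\Delta^2/\gamma^2)}
\]
rounds. For a fixed ratio of position bias to signal, this is polynomial. Growing batches remove the remaining error, provided they grow slowly.

\begin{corollary}[Growing batches]
Let $m_t=\lceil c\log(t+2)\rceil$ with $c>0$, and assume gap $\gamma$ at every cut.
\begin{enumerate}
\item If $c\Delta^2<4\sigma^2$, then $\Pr\{\pi_T=\id\}\to1$ from every initial deployment.
\item In model \eqref{eq:linear} with $\Delta>\gamma$ and $c(\Delta-\gamma)^2>4\sigma^2$, retraining started from the reversed order keeps it forever with positive probability.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\lambda_t=t^{-c\Delta^2/(4\sigma^2)-o(1)}$. In the first case, $\sum_{T/2\le t<T}\lambda_t\to\infty$. Apply Proposition~\ref{prop:time} from time $\lceil T/2\rceil$, where the corresponding $\kappa$ tends to infinity. In the second case, the probability of leaving the reversed order in round $t$ is less than one and at most $n\Phi(-(\Delta-\gamma)\sqrt{m_t/2}/\sigma)$. These bounds are summable.
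\end{proof}

The ratio of the two thresholds for $c$ tends to one as $\gamma/\Delta\to0$. Next we show that a long wait is not specific to least squares. For two items, call a rule \emph{memoryless} if it swaps them with a probability that is a fixed function of the current batches in the first and second positions.

\begin{proposition}[Memoryless rules are slow]
Let $n=2$ and $\mu_i(k)=-\gamma(i-\frac32)-\Delta(k-\frac32)$. Suppose a memoryless rule has limiting error at most $\varepsilon<1/2$, from both initial orders, for every $\Delta\in\{0,2\gamma,\dots,2J\gamma\}$. Then for $\Delta=2J\gamma$, its expected time to leave the wrong order is at least $\bigl(\frac{1-\varepsilon}{\varepsilon}\bigr)^{\Delta/(2\gamma)}$.
\end{proposition}

\begin{proof}
Let $s(d)$ be the swap probability when the two positions have means $d/2$ and $-d/2$. The right order has $d=\Delta+\gamma$ and the wrong order has $d=\Delta-\gamma$. The order is a two-state Markov chain, so the error bound forces $s(\Delta+\gamma)\le\frac{\varepsilon}{1-\varepsilon}s(\Delta-\gamma)$. Chaining this over $\Delta=0,2\gamma,\dots,2(J-1)\gamma$ gives $s((2J-1)\gamma)\le(\frac{\varepsilon}{1-\varepsilon})^J$.
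\end{proof}

\section{Greedy decoding in language model feedback loops}

\citet{hardt2026} shows that any fixed share of real data corrects a language model that is retrained on exact samples from itself. Greedy decoding makes this loop nonlinear.

Fix one context and a vocabulary of $n$ tokens. Real data follow $P^*$, with $P^*(1)>P^*(2)\ge\dots\ge P^*(n)>0$. In each round, the model is fit by maximum likelihood to a $\mathrm{Poisson}(m)$ number of tokens. Each token is real with probability $\alpha\in(0,1]$ and is otherwise the current model's top token. If $\alpha<1/2$, population retraining keeps any initial top token forever.

\begin{corollary}[Recovery of the true mode]
Let $g=P^*(1)-P^*(2)$. If $m\ge440(\alpha g)^{-2}\log(32n/\varepsilon)$, then from every initial model, $\liminf_{T\to\infty}\Pr\{\pi_T(1)=1\}\ge1-\varepsilon$.
\end{corollary}

\begin{proof}
The token counts are independent Poisson variables with $\mu_i(x,k)=\alpha P^*(i)+(1-\alpha)1\{k=1\}$. This feedback is self-fulfilling and has gap $\alpha g$ at cut $1$. Apply Theorem~\ref{thm:main} with $\sigma^2=2$.
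\end{proof}

Sampling error is a known cause of model collapse \citep{shumailov2024}. In this loop, it is what allows the real data to overturn a wrong answer.

\section{Stochastic gradient retraining}

Suppose the learner takes one gradient step on the squared loss in each round:
\[
f_{t+1}(i)=(1-\eta)f_t(i)+\eta\,\bar Y_{t,i}\,,\qquad0<\eta\le1\,.
\]
Here $\bar Y_{t,i}$ is the batch mean in the Gaussian model, and $m=1$ is allowed. A small stepsize can then take the place of a large batch.

\begin{theorem}[Constant stepsize]\label{thm:sgd}
Suppose the feedback is self-fulfilling and has gap $\gamma$ at cut $r$. From every initial deployment,
\[
\limsup_{T\to\infty}\,\err_r(T)\le\Phi\left(\sqrt{2\log\tbinom nr}-\kappa\sqrt{\frac{2-\eta}{\eta}}\right)\,.
\]
\end{theorem}

\begin{proof}
Define the neutral process and the driving noise as in Section~\ref{sec:main}, now with the gradient update. Obtain $\omega'_0$ from $\omega_0$ by lowering the good scores by $\gamma/2$, raising the bad scores by $\gamma/2$, and sorting. By Claim~\ref{claim:sort}, $\omega_0\succeq_{\gamma/2}\omega'_0$. Let $A$ be the set of $z'$ for which the neutral process from $\omega'_0$ is correct at time $T$.

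Put $s=\sigma/\sqrt m$ and $u=\kappa\sqrt{(2-\eta)/\eta}$. Suppose $z'\in A$ and $\|z-z'\|_2\le u$. Define $\delta_0=\gamma/2$ and
\[
\delta_{t+1}=(1-\eta)\delta_t+\eta\gamma/2-\eta s\|z_t-z'_t\|_\infty\,.
\]
By Cauchy--Schwarz,
\[
\delta_t=\frac\gamma2-\eta s\sum_{j<t}(1-\eta)^{t-1-j}\|z_j-z'_j\|_\infty\ge\frac\gamma2-\frac{\eta su}{\sqrt{\eta(2-\eta)}}=0\,.
\]
Drive the actual process by $z$ and the neutral process by $z'$. If $\omega_t\succeq_{\delta_t}\omega'_t$, then the actual mean in each good lane exceeds the neutral mean by at least $\gamma/2$, and the reverse holds in each bad lane. The new scores therefore satisfy $e_a(y_a-y'_a)\ge\delta_{t+1}$. Claim~\ref{claim:sort} gives $\omega_{t+1}\succeq_{\delta_{t+1}}\omega'_{t+1}$. By induction, $\omega_T$ is correct. Isoperimetry now yields
\[
1-\err_r(T)\ge\Phi\bigl(\Phi^{-1}(\Pr\{Z\in A\})+u\bigr)\,.
\]

Since $\Phi^{-1}(1/L)\ge-\sqrt{2\log L}$, it remains to show $\Pr\{Z\in A\}\to1/L$. The neutral kernels satisfy $\E[\|f_{t+1}\|_1\mid\omega_t]\le(1-\eta)\|f_t\|_1+C$ for a constant $C$. On each set $\{\|f\|_1\le C'\}$, they dominate a fixed positive multiple of a fixed Gaussian law. By Harris' theorem in the form of \citet{hairer2011}, such a drift condition and minorization make a kernel a strict contraction in a weighted total variation distance. The weight and the contraction factor depend only on the constants, which are uniform in $t$. So the neutral process forgets its start. From independent standard Gaussian scores, it is correct with probability exactly $1/L$ by symmetry.
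\end{proof}

With one sample per item and round, a stepsize of order $\gamma^2/(\sigma^2(r\log n+\log(1/\varepsilon)))$ thus recovers the top $r$ items. It matters that old data are forgotten. The stepsize $\eta_t=1/(t+1)$ averages all past data, and under position bias a wrong order can then persist forever \citep{analytis2023}.

\section{Conclusion}

The stable signal principle holds well beyond affine feedback, but for a reason that a population analysis cannot see. Self-fulfilling feedback can make every order a fixed point. It also treats items according to their scores and positions, so it gives no lasting advantage to a worse item. Once sampling noise lets the process move between fixed points, the signal decides where it stays. The batch size needed is, up to a constant, the one needed without any feedback. The wait can be very long, and larger batches can make it longer.

Our results assume one free score per item, equal batch sizes, and interaction between items only through their positions. Shared features and feedback through a common normalizer, as in temperature sampling, remain open. We also do not know whether $\log\binom nr$ in Theorem~\ref{thm:sgd} can be replaced by $O(\log n)$, or whether the batch size of Theorem~\ref{thm:main} orders two items at distance $\gamma$ when many near-ties lie between them.

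\end{document}
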